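# Searchlight Scheduling in Environments with Holes: Tight Logarithmic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor, the worst-case number of stationary searchlights needed to clear a polygonal environment that has $h$ holes and is entirely visible from $N\ge2$ points. A searchlight is a rotating beam stopped by walls, targets may be arbitrarily fast, and several searchlights may share a position. Earlier upper bounds grow linearly with $h$. We show that any $N$ agents who see the environment can clear it with $O(\log(2+h))$ searchlights each. With a suitable allocation, $O(N\log(2+h/N))$ searchlights suffice in total. For every $N\ge2$ and $h\ge0$ we construct an environment with at most $h$ holes, visible from $N$ points, that needs $\Omega(N\log(2+h/N))$ searchlights wherever they are placed. Finally, we show that $O(\sqrt N+\log n)$ mobile searchlights suffice if the environment has $n$ vertices, and that neither term can be lowered.

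## 1. Introduction

Imagine a team of robots posted in a building with pillars and interior walls, so that every spot is in the line of sight of some robot. With panoramic sensors they would notice an intruder at once. Suppose instead that they have only *searchlights*, thin beams that can be turned but that stop at the first obstacle. A fast intruder can now circle an obstacle and return to ground already swept, so some beams must act as barriers while others sweep. Our problem is the following.

> Given that $N$ points see an environment with $h$ holes, determine how many stationary searchlights are needed to guarantee that every target is detected.

Searchlight scheduling originates with Sugihara, Suzuki and Yamashita [7]. Their One Way Sweep Strategy clears a polygon without holes whenever searchlights on its boundary see all of it. Obermeyer, Ganguli and Bullo [4] made this strategy distributed, bounded its running time, and proposed treating holes by adding a guard for each one. Yamashita, Suzuki and Kameda [10] proved that a polygon with guard number $N$ needs at most $2N-1$ searchlights if it has no holes. For $h\ge1$ they proved that $h+1$ searchlights per guard suffice. The problem of deciding whether a given placement succeeds is studied in [5] and, for subregions, in [9]. We know of no earlier upper bound in terms of $N$ and $h$ that is sublinear in $h$, and of no lower bound that grows with $h$ for fixed $N$.

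For mobile searchers, $2+\lceil\log_2N\rceil$ single beams suffice in a polygon without holes [11]. With holes and $n$ vertices, $O(\sqrt h+\log n)$ searchers with panoramic vision suffice [2].

The main contribution of this paper is to show that the cost of holes is logarithmic.

1. Any $N$ stationary agents who see the environment can clear it with $O(\log(2+h))$ searchlights each (Theorem 4.5).
2. A total of $O(N\log(2+h/N))$ searchlights at the agents' positions suffices (Theorem 4.9). In particular, $O(N)$ searchlights suffice whenever $h=O(N)$.
3. The total is optimal in the worst case for all $N\ge2$ and $h\ge0$ (Theorem 5.3). Hence no fixed number of searchlights clears every environment that two panoramic guards can watch.

The schedules behind (1) and (2) consist of polynomially many rotations. The same tools show that $O(\sqrt N+\log n)$ mobile single beams suffice, however many holes there are (Corollary 4.10).

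The upper bounds rest on a separator that uses a bounded number of beams from each agent. It adapts the fundamental cycle separator of Lipton and Tarjan [3], in the three-path form used by Thorup [8], to paths that may cross. Our division into balanced pieces follows the pattern of Frederickson [1]. The lower bound combines Parsons' argument for trees [6] with the familiar device of thickening a graph into corridors [2]. Its new ingredient is a large tree all of whose corridors point at one of two guards.

Sections 2 and 3 set up the model. Section 4 develops the clearing strategies, and Section 5 proves the lower bounds.

## 2. Preliminaries

### 2.1. Notation

An *environment* $\mathcal E$ is a compact connected planar region bounded by $h+1$ pairwise disjoint simple polygons, with $n$ vertices in all. Its edges are *walls*. A point $p$ *sees* $q$ if $[p,q]\subset\mathcal E$. The *beam* of a searchlight at $p$ is the longest segment in $\mathcal E$ that starts at $p$ in the searchlight's current direction.

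For topological arguments we draw $\mathcal E$ on one face of a large cube. The surface $\Sigma$ of the cube is a sphere on which polygonal paths and triangulations make sense. All implied constants are absolute.

**Definition 2.1 (search schedule).** A *schedule* gives each searchlight a direction that depends continuously on time $t\in[0,t^*]$. A *target* is a continuous path $[0,t^*]\to\mathcal E$. It is *detected* if at some time it lies on a beam. The schedule *clears* $\mathcal E$ if every target is detected.

It suffices to detect the targets that stay in $\operatorname{int}\mathcal E$. Indeed, the set of pairs $(x,t)$ with $x$ on a beam at time $t$ is closed. An undetected target therefore remains undetected when it is pushed slightly away from the walls. In Sections 3 and 4, all targets stay in $\operatorname{int}\mathcal E$.

### 2.2. Problem description and assumptions

The upper bounds use two *standing assumptions*.

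(i) There are $N$ agents at distinct points $p_1,\dots,p_N\in\mathcal E$, and together they see all of $\mathcal E$.

*Comments:* A target could wait forever at an unseen point. We do not require any agent to be on a wall or to see another agent, and we do not assume general position.

(ii) An agent may carry several independently aimed searchlights.

*Comments:* This is the model of [10]. Equivalently, agents with one searchlight each may share a position.

### 2.3. Rooms

The following regions play the part that semiconvex subregions play in [4, 7].

**Definition 2.2 (room, door, block).** Let $K$ be a finite union of nondegenerate closed segments whose relative interiors lie in $\operatorname{int}\mathcal E$. A component $U$ of $\operatorname{int}\mathcal E\setminus K$ is a *room*. It is a face of the plane graph $\partial\mathcal E\cup K$, and we orient its boundary walks to have $U$ on the left.

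(i) A *door* of $U$ is a maximal straight run of non-wall edges in a boundary walk. The number of doors is $d(U)$.

(ii) A *block* of $U$ is a component of $\Sigma\setminus U$. The number of blocks is $h(U)+1$.

Doors are directed closed segments, so the two sides of a slit are different doors. They cover $\partial U\cap\operatorname{int}\mathcal E$. A room is simply connected exactly when $h(U)=0$. The room $U=\operatorname{int}\mathcal E$ has $h(U)=h$ and $d(U)=0$, and every other room has a door.

## 3. Network of Agents with Several Searchlights

In this section we reduce the motion of the searchlights to two discrete operations.

Draw rays from $p_i$ through all vertices of $\mathcal E$ and in the four axis directions. If the open wedge between two consecutive rays enters $\mathcal E$ at $p_i$, then all its rays first meet $\partial\mathcal E$ on the same wall. This gives a closed triangle in $\mathcal E$ with apex $p_i$ and with *base* on that wall. We call it a *sector* of agent $i$. The sectors cover $\mathcal E$ outside finitely many lines. Since they are closed, they cover all of $\mathcal E$.

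To **hold** a sector, its agent aims two free searchlights along one radial side, turns one of them across the sector to the other radial side, and leaves both in place. To **release** the sector is to free these two searchlights. The same sector may be held by several pairs.

**Lemma 3.1 (Held Sectors Are Clear).** *From the completion of a hold until its release, an undetected target is outside the sector.*

*Proof.* Follow the part of the sector between the two beams, starting when they coincide. The radial sides of this triangle are lit and its base is on a wall. So the target is in the closed triangle exactly when it is in the open triangle. The set of such times is thus both closed and open. It omits the initial time, so it is empty. ∎

A *plan* is a finite sequence of holds and releases that ends by releasing everything it has held. Its *load* on an agent is the largest number of that agent's holds in force at once. Load $k$ requires $2k$ searchlights. A plan *clears* a set $W$ if it detects every target that stays in $W$ while the plan runs. The empty plan clears the empty set.

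Only the order of operations will matter. A plan can therefore be executed asynchronously, with each agent signaling when its operation is complete.

## 4. Clearing Algorithms

We first treat simply connected rooms with few doors. We then reduce every room to that case by balanced cuts.

### 4.1. Fan Sweep Strategy (FSS)

As in the One Way Sweep Strategy [7], one agent sweeps, and pauses while the others clear what it has missed. The complication is that an agent may look into the room through several doors, and between many obstacles outside it.

Let $U$ be a room with $h(U)=0$ and $d=d(U)$. Subdivide each sector by the rays from its apex through the endpoints of all doors. A door that meets one of the resulting open triangles crosses it from one radial side to the other. The components of the triangle's intersection with $U$ are therefore convex. We call them *slices*. The closures of the slices of all agents cover $U$.

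The near end of a slice of agent $i$ is either $p_i$ or a piece of a door. The *axis* of the slice is its intersection with the ray bisecting its triangle. We group the slices of agent $i$ into *fans*:

- for each door, the slices whose near end is on that door;
- if $p_i\in\partial U$, for each visit of the boundary walk to $p_i$, the slices with near end $p_i$ that lie in the corresponding corner of $U$;
- if $p_i\in U$, all slices with near end $p_i$.

The boundary walk leaves $p_i$ at most once along each door and at most once along a wall. So each agent has at most $2d+1$ fans.

Consider a fan with slices $s_1,\dots,s_r$ in angular order and axes $a_1,\dots,a_r$. For a fan of the third kind, first set one slice aside and keep its sector held. Slit $U$ along the closed axis of that slice, and number only the other slices. In all cases the axes are now disjoint crosscuts of a simply connected domain. They divide it into $r+1$ components, whose adjacency graph is a tree with one edge per axis.

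A curve running just inside the door, or just around $p_i$, crosses $a_1,\dots,a_r$ once each and in order. Hence this tree is a path. Call its components the *slabs* $R_0,\dots,R_r$, with $a_j$ between $R_{j-1}$ and $R_j$. The slice $s_j$ is connected and meets no other axis of the fan, so
$$s_j\subset R_{j-1}\cup a_j\cup R_j. \tag{4.1}$$

Let $\sigma_j$ be the sector containing $s_j$, and let $F$ be the union of the closures of all slices in the fan. To clear a set $W\subset U$, FSS does nothing if $W$ is empty. Otherwise it takes the next fan in a fixed list of all fans and, for $j=0,\dots,r$:

1. holds $\sigma_{j+1}$ if $j<r$;
2. clears $(W\cap R_j)\setminus F$ recursively, using the later fans;
3. releases $\sigma_j$ if $j>0$.

**Lemma 4.1 (Correctness of FSS).** *Started with $W=U$, FSS clears $U$ with load at most $3(2d+1)$ on each agent. Its number of operations is polynomial in $n$, $N$ and $d$.*

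*Proof.* After the last fan the set $W$ is empty, because the closed slices cover $U$. So we may assume by induction that the recursive calls succeed.

Suppose that an undetected target in $W$ is beyond $a_j$ when round $j$ starts. For $j=0$ this is no condition. During step 2 the target can cross neither $a_j$ nor $a_{j+1}$. If it is in $R_j$, then by (4.1) and Lemma 3.1 it stays in $(W\cap R_j)\setminus F$ and is detected. Thus it is beyond $a_{j+1}$ when the next round starts. In round $r$ it must be in $R_r$, and it is detected.

Each fan adds at most three to the load of its own agent and nothing to the load of the others. This gives the load bound.

Let $A$ be the number of slices, which is polynomial in $n$, $N$ and $d$. The nonempty sets $W$ at one depth of the recursion lie in disjoint intersections of slabs. Each such intersection contains one of the $O(A^2)$ faces into which all the axes divide $U$. There are at most $N(2d+1)$ depths, and each call performs $O(A)$ operations of its own. ∎

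### 4.2. Balanced cuts

The first lemma is purely topological. Its paths may cross in any way.

**Lemma 4.2 (Three Paths).** *Let $M\subset\Sigma$ be finite and let $o\in\Sigma$. Fix a triangulation of $\Sigma$ and a polygonal path $\gamma_v$ from each vertex $v$ to $o$. Then there is a closed triangle $f=uvw$ such that each component of the complement of*
$$Z_f=f\cup\gamma_u\cup\gamma_v\cup\gamma_w$$
*contains at most half of $M$.*

*Proof.* Suppose that for every $f$ some component $H_f$ contains more than half of $M$. Then any two of the sets $H_f$ intersect. We use chains modulo 2 in a subdivision that contains all the paths.

For an edge $e=uv$, the cycle $e+\gamma_u+\gamma_v$ bounds exactly two 2-chains, and they are complementary. If $e$ is a side of $f$, the connected set $H_f$ misses this cycle, so it lies inside one of the two chains. The two triangles on $e$ select the same chain, since their sets $H_f$ intersect. Let $X_e$ be the other chain.

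If $f$ has sides $e_1,e_2,e_3$, then $f+X_{e_1}+X_{e_2}+X_{e_3}$ has zero boundary. It misses $H_f$, so it is not all of $\Sigma$, and therefore it is zero. Add these identities over all $f$. Each $X_e$ occurs twice, so the sum of all the triangles is zero. This is a contradiction. ∎

Fix a room $U$ and a point $o\notin U$. A *link* is a segment that lies in a designated sector and has its relative interior in $U$. A *route* is a polygonal path to $o$ made of links and of paths inside blocks of $U$. Links need not be radial: once a sector is held, an undetected target can cross no segment in it.

**Lemma 4.3 (Balanced Cut).** *Suppose that a route with at most $m$ links is given from every point of $\Sigma$, and put $c=72(m+1)^2$. There is a set $Z$, the union of a closed triangle $f$ and the routes from its corners, with these properties.*

*(i) Either $f$ misses $U$, or $f$ lies in a sector and has its interior in $U$.*

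*(ii) The components $U_1,\dots,U_s$ of $U\setminus Z$ are rooms, and*
$$\sum_jh(U_j)\le h(U),\qquad \sum_jd(U_j)\le d(U)+c.$$

*Moreover, we may require either one of the following:*

*(H) $h(U_j)\le h(U)/2$ for all $j$;*

*(D) $d(U_j)\le d(U)/2+c$ for all $j$.*

*Proof.* Triangulate $\Sigma$ so that $\partial U$ and all sectors are subcomplexes, and let $\gamma_v$ be the given route from $v$. We first check (i) and (ii) for every $Z=Z_f$.

Property (i) is immediate. Call *new* the links of the three routes and those sides of $f$ whose relative interiors lie in $U$. There are at most $q=3m+3$ new segments. The $U_j$ are the rooms into which these segments cut $U$, apart from those inside $f$.

*Blocks.* Let $B$ be the union of $Z$ and the blocks of $U$ that meet $Z$. This set is connected. Every block missed by $Z$ is surrounded by a connected collar in $U\setminus Z$, so it adjoins exactly one $U_j$. Each block of $U_j$ contains a point of $\partial U_j$. It therefore contains either $B$ or a missed block adjoining $U_j$. So $h(U_j)$ is at most the number of missed blocks adjoining $U_j$. This proves the first inequality.

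*Doors.* Subdividing the new segments where they meet produces at most $2q^2$ edges, hence at most $4q^2$ directed edges. Let $e$ be the first edge of a door of $U_j$, and let $e^-$ precede it in the boundary walk. If neither is new, then $e^-$ also precedes $e$ in a boundary walk of $U$, and $e$ begins a door of $U$. Thus all but at most $8q^2=c$ of the doors of $U_1,\dots,U_s$ begin as distinct doors of $U$ do. This proves the second inequality.

*Choice of $f$.* For (H), apply Lemma 4.2 with one point of $M$ in each block not containing $o$. The union of $U_j$ and the missed blocks adjoining it is connected and avoids $Z$. It therefore contains at most $h(U)/2$ such blocks.

For (D), refine the triangulation so that it contains all the $\gamma_v$. For each door of $U$, put a separate point of $M$ inside the small triangle to the left of its first edge. If that edge begins a door of $U_j$, the point lies in $U_j$. Each $U_j$ contains at most $d(U)/2$ of these points. ∎

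We call $Z$ a *hole cut* in case (H) and a *door cut* in case (D). The rooms $U_j$ are the *children* of $U$. The *sectors of the cut* are those of its links, together with a sector containing $f$ if $f$ meets $U$. While they are held, an undetected target in $U$ is confined to one child.

We need routes that have few links and that also ask little of any one agent.

**Lemma 4.4 (Economical Routes).** *Let $o\in\partial\mathcal E$. Every point of $\Sigma$ has a route with at most $3(h(U)+1)$ links that uses at most two sectors of each agent.*

*Proof.* A point outside $\mathcal E$ can reach a wall within its block, so consider $v\in\mathcal E$. Call two agents *neighbors* if a sector of one meets a sector of the other. The neighbor graph is connected, because the sectors form a finite closed cover of the connected set $\mathcal E$.

Take a simple path in this graph from an agent with a sector containing $v$ to an agent with a sector containing $o$. Go from $v$ to $o$ through these agents, passing from each to the next through a common point of two of their sectors. This path lies in a set $S$ of sectors with at most two per agent. Splitting it where it enters or leaves $U$ makes it a route.

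Among the routes from $v$ that use only sectors of $S$, choose one with the fewest links. Let $x_j$ be the starting point of its $j$th link. Move from $x_j$ straight toward the base of that link's sector, and stop at the first point outside $U$. This joins $x_j$ to a block $B_j$ by at most one link, in a sector of $S$.

If $B_j=B_l$ with $l\ge j+3$, we could replace the $l-j$ links between $x_j$ and $x_l$ by at most two links and a path in $B_j$. This contradicts minimality. So each of the $h(U)+1$ blocks occurs at most three times. ∎

### 4.3. Balanced Cut Sweep Strategy (BCSS)

Let $c_0=1152$, the value of $c$ for $m=3$. Table 4.1 gives the strategy.

**Table 4.1.** Balanced Cut Sweep Strategy.

> **Name:** BCSS
>
> **Goal:** Clear a room $U$.
>
> **Assumes:** The standing assumptions hold. Cuts use the routes of Lemma 4.4.
>
> 1. If $h(U)=0$ and $d(U)\le4c_0$, run FSS and stop.
> 2. Take a hole cut if $h(U)>0$, and a door cut otherwise.
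> 3. Hold the sectors of the cut.
> 4. Run BCSS on each child in turn.
> 5. Release the sectors of the cut.

**Theorem 4.5 (Correctness and Load of BCSS).** *Under the standing assumptions, BCSS clears any room $U$ with load $O(\log(2+h(U)+d(U)))$ on each agent. In particular, $\mathcal E$ can be cleared with $O(\log(2+h))$ searchlights per agent.*

*Proof.* Put $H=h(U)$ and follow one branch of the recursion. By (H), it reaches a simply connected room after $O(\log(2+H))$ hole cuts. Number these cuts from $j=0$. Cut $j$ occurs only if $H/2^j\ge1$, and it adds at most $72(3H/2^j+4)^2$ doors. The room reached therefore has at most $d(U)+O(H^2)$ doors.

All later rooms are simply connected, so their routes have at most three links. A door cut of such a room with $d>4c_0$ doors leaves children with at most $d/2+c_0\le3d/4$ doors. Hence the whole branch has length $O(\log(2+H+d(U)))$.

Each cut adds at most $3\cdot2+1=7$ to the load of any agent. The final call to FSS adds $O(1)$. Correctness follows by induction from Lemma 4.1, since each cut confines the target to one child. The last claim is the case $U=\operatorname{int}\mathcal E$. ∎

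We next count the cuts over all branches.

**Lemma 4.6 (Number of Cuts).** *Consider rooms with $\sum h(U)\le H$ and $\sum d(U)\le L$.*

*(i) Let $\lambda>0$. Repeatedly making hole cuts in the rooms with $h(U)>\lambda$ ends after at most $2H/\lambda$ cuts.*

*(ii) If all routes have at most three links, repeatedly making door cuts in the rooms with $d(U)>4c_0$ ends after at most $L/c_0$ cuts.*

*Proof.* (i) Among the rooms with $2^j\lambda<h(U)\le2^{j+1}\lambda$, none descends from another. Their values $h(U)$ thus sum to at most $H$, so there are at most $H/(2^j\lambda)$ of them. Sum over $j\ge0$.

(ii) Consider the potential $\sum\max\{d(U)-2c_0,0\}$. A room with $d>4c_0$ doors contributes $d-2c_0$. If at least two of its children have more than $2c_0$ doors, the children contribute at most $d+c_0-4c_0$. Otherwise they contribute at most $d/2-c_0\le d-3c_0$. So each cut lowers the potential by at least $c_0$. ∎

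**Lemma 4.7 (BCSS Time to Clear).** *BCSS performs a number of operations polynomial in $n$, $N$, $h(U)$ and $d(U)$. At angular speed $\omega$, each takes time at most $2\pi/\omega$.*

*Proof.* Lemma 4.6(i) with $\lambda=1/2$ allows at most $4h(U)$ hole cuts. They leave $d(U)+O(h(U)^3)$ doors in all. By Lemma 4.6(ii), the numbers of door cuts and of final rooms are polynomial too. Each cut has $O(N)$ sectors, and Lemma 4.1 covers the final rooms. A hold requires a turn of at most $\pi$ to aim and at most $\pi/2$ to sweep. ∎

### 4.4. Allocating searchlights among the agents

Theorem 4.5 uses $O(N\log(2+h))$ searchlights in total. To reach the optimal order, we first spend $O(N)$ of them on permanent barriers.

**Lemma 4.8 (Permanent Barriers).** *Let $N\ge2$. There are $O(N)$ disjoint rooms, each with $h(U)\le(h+1)/N$ and $d(U)\le4c_0$, such that the rest of $\operatorname{int}\mathcal E$ is covered by at most $22N$ sectors. Apart from finitely many segments, the rest consists of at most $5N$ disjoint open triangles.*

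*Proof.* We first build a tree $K$ through all the agents. Order them so that each agent $i>1$ has a sector $\sigma$ meeting a sector $\sigma'$ of an earlier agent $j$, say at $x$. Consider the path from $p_i$ through the centroid of $\sigma$, the point $x$ and the centroid of $\sigma'$ to $p_j$. Its segments have their relative interiors in $\operatorname{int}\mathcal E$. Starting from $\{p_1\}$, add each such path, with loops removed, up to its first point in the tree already built.

The tree $K$ has at most $5N$ edges and lies in at most $2N$ sectors. The rooms it defines have at most $10N$ doors in total. Their values $h(U)$ sum to the number of components of $\partial\mathcal E\cup K$ minus one, which is at most $h+1$.

Call a room *grounded* if one of its blocks, the *root block*, contains all its doors and all the agents. The rooms defined by $K$ are grounded. In a grounded room, choose $o$ in the root block. We claim that every point then has a route with at most two links, both in the same sector.

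- A point of the root block needs no link.
- For $v\in U$, take a sector containing $v$. Go from $v$ to its centroid and on to its apex. The first point outside $U$ is the apex or lies on a door, so it is in the root block.
- A point of another block can move within that block to a point $v\in\partial U$. This $v$ lies on a wall and on no door. So near $v$ all of $\operatorname{int}\mathcal E$ belongs to $U$. The path of the previous case enters $U$ immediately after $v$, and it again leaves $U$ in the root block.

A cut made with these routes has at most four sectors and adds at most $c_0$ doors. Its children are grounded, because the connected set $B$ in the proof of Lemma 4.3 contains the root block and all new segments.

Apply Lemma 4.6(i) with $\lambda=(h+1)/N$. This makes at most $2N$ cuts and leaves at most $10N+2c_0N\le3c_0N$ doors. Then apply Lemma 4.6(ii), which makes at most $3N$ more cuts. In all we have used at most $2N+4\cdot5N=22N$ sectors and removed at most $5N$ triangles. There remain $O(N)$ doors, and hence $O(N)$ rooms. ∎

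**Theorem 4.9 (Total Number of Searchlights).** *Under the standing assumptions, $\mathcal E$ can be cleared by $O(N\log(2+h/N))$ searchlights, all located at $p_1,\dots,p_N$, with a number of operations polynomial in $n$ and $N$.*

*Proof.* For $N=1$ use Theorem 4.5. Otherwise hold the sectors of Lemma 4.8 throughout, using at most $44N$ searchlights. An undetected target is then confined to one room. Run BCSS on the rooms in turn, reusing the same $O(\log(2+h/N))$ further searchlights at each agent. Lemma 4.7 bounds the number of operations. ∎

### 4.5. Mobile agents

A *mobile searchlight* may also move continuously in $\mathcal E$. It can light any segment of $\mathcal E$ by parking at one end.

**Corollary 4.10.** *An environment with $n$ vertices and any number of holes that is visible from $N$ points can be cleared by $O(\sqrt N+\log n)$ mobile searchlights.*

*Proof.* We may assume $N\ge2$. Call the rooms and triangles of Lemma 4.8 *pieces*. A piece can be *sealed* by $O(1)$ searchlights that light its doors or sides.

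A sealed triangle is swept by one more searchlight from a corner. In a sealed room, make hole cuts recursively with the two-link routes above. There are $O(\log n)$ levels, and each needs $O(1)$ searchlights to light the links and to seal and sweep $f$. The final rooms are simply connected and have $O(n)$ corners. Triangulate each by diagonals, seal and sweep a centroid triangle of the dual tree, and recurse. Thus $O(\log n)$ searchlights clear any sealed piece.

Join two pieces if they share a boundary segment. This gives a planar graph on $O(N)$ vertices. The pieces around any point of $\operatorname{int}\mathcal E$ form a connected subgraph. So a target that avoids the closures of some pieces stays within one component of the graph on the others.

By [3], every planar graph on $m$ vertices has $O(\sqrt m)$ vertices whose removal leaves components of at most $2m/3$ vertices. Seal the pieces of such a separator, clear them in turn, and recurse on the components while keeping the seals. The seals in force at any time need $O\big(\sum_j\sqrt{(2/3)^jN}\big)=O(\sqrt N)$ searchlights. ∎

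## 5. Lower Bounds

In this section the searchlights may be placed anywhere. We begin with two lemmas, the second of which is a form of Parsons' argument [6].

**Lemma 5.1 (Thin Corridors).** *Let $\Gamma$ be a connected union of finitely many segments, no two collinear, and let $\delta>0$. For all small $\epsilon>0$, the Minkowski sum $\mathcal E=\Gamma+[-\epsilon,\epsilon]^2$ is an environment with one hole per bounded face of $\Gamma$. Moreover, any schedule for stationary or mobile searchlights in $\mathcal E$ splits into finitely many closed time intervals, during each of which every beam stays in the open $\delta$-neighborhood of one of the given segments.*

*Proof.* For small $\epsilon$, the set $\mathcal E$ is a polygonal regular neighborhood of $\Gamma$. This gives the first claim.

A segment contained in $\Gamma$ lies in one of the given segments. Hence, for small $\epsilon$, every segment in $\mathcal E$ lies in the $\delta$-neighborhood of one of them. Otherwise a sequence of counterexamples with $\epsilon\to0$ would have a limit in $\Gamma$ that lies in none.

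The set of pairs $(x,t)$ lit by one searchlight is compact. So lying in a given open set is an open condition on $t$ for its beam. Compactness of $[0,t^*]$ gives the intervals. ∎

During each interval, we say that a searchlight *occupies* the segment assigned to it by the lemma. Let $T_D$ be the complete ternary tree of height $D$.

**Lemma 5.2 (Evasion in a Tree).** *Let $B_1,\dots,B_m$ be sets of nodes of $T_D$, and put $B_0=B_{m+1}=\emptyset$. Suppose that $|B_j\cup B_{j+1}|\le D$ for $0\le j\le m$. Then there are nodes $w_0,\dots,w_m$ such that the path from $w_{j-1}$ to $w_j$ avoids $B_j$ for $1\le j\le m$.*

*Proof.* We use induction on $D$. The case $D=0$ is trivial. Call the three subtrees below the root *branches*. Call $j$ *critical* if $B_j\cup B_{j+1}$ consists of $D$ nodes in a single branch $T(j)$.

Split the index range at $0$, at $m$ and at the critical indices. For consecutive splitting indices $j<l$, choose a branch $T'$ different from $T(j)$ and $T(l)$, where these are defined. The sets $B_{j+1}\cap T',\dots,B_l\cap T'$ satisfy the hypothesis for $D-1$. So induction gives nodes $w_j,\dots,w_l$ in $T'$.

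If $j$ is critical, replace $w_j$ by the root. This is allowed because $B_{j+1}\subset T(j)$. Do the same for $l$. The resulting sequences join up at the root. ∎

**Theorem 5.3 (Searchlights Needed).** *For all $N\ge2$ and $h\ge0$ there is an environment with at most $h$ holes, visible from $N$ points, that cannot be cleared by fewer than*
$$\frac1{16}\Big\lfloor\frac N2\Big\rfloor\log_3\Big(2+\frac hN\Big)$$
*stationary searchlights, wherever they are placed.*

*Proof.* **A tree visible from two points.** Let $a=(0,0)$ and $b=(1,0)$. On the half-strip $0<z_1<1$, $z_2>0$, use the coordinates
$$x=\frac{z_2}{z_1},\qquad y=\frac{z_2}{1-z_1}.$$
They identify the half-strip with $(0,\infty)^2$. In the original plane, the closure of $\{x\}\times(0,y]$ is a segment from $a$, and the closure of $(0,x]\times\{y\}$ is a segment from $b$.

Give each node $v$ of $T_D$ an interval $[l_v,r_v]\subset(0,1)$ of positive length. Choose the intervals of the children of $v$ to be pairwise disjoint and inside $(l_v,r_v)$. Write $v'$ for the parent of $v$. Define the *column* of each node and the *row* of each non-root node to be the closed segments given by
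$$C_v=\{r_v\}\times(0,1-l_v],\qquad R_v=(0,r_{v'}]\times\{1-l_v\}.$$
Columns meet one another only at $a$, and rows meet one another only at $b$. Let $C_v^+$ and $R_v^+$ be the parts on which $x+y\ge1$.

The segments $C_u^+$ and $R_v^+$ meet exactly when
$$l_u\le l_v\le r_u\le r_{v'}.$$
The first two inequalities say that $u$ is $v$ or an ancestor of $v$. The last then forces $u\in\{v,v'\}$. Consequently:

- the only rows and columns that meet $C_u^+$ are $C_u$, $R_u$ and the rows of the children of $u$;
- the only ones that meet $R_v^+$ are $R_v$, $C_v$ and $C_{v'}$.

Thus the sets $C_v^+$ represent the nodes of $T_D$ and the sets $R_v^+$ represent its edges. All other crossings lie in $x+y<1$.

**The environment.** Let $J=\lfloor N/2\rfloor$. Take $J$ copies of this figure, translated horizontally by $0,2,\dots,2J-2$. Add one horizontal segment through all the copies of $a$ and $b$, and call the union $\Gamma$. Choose $\delta$ so that any two disjoint sets among the segments of $\Gamma$ and the parts $C_v^+,R_v^+$ are more than $2\delta$ apart. Thicken $\Gamma$ by Lemma 5.1. Each thickened segment is convex and contains a copy of $a$ or $b$. So $2J\le N$ points see the environment.

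The tree $T_D$ has $t_D=(3^{D+1}-1)/2$ nodes. The horizontal segment and the columns form a tree, and each intersection of a row with a column adds one bounded face. So there are at most $Jt_D(t_D-1)$ holes. Take the largest $D\ge0$ for which this number is at most $h$. Then $h<J\cdot9^{D+2}/4$, and hence
$$2+h/N<9^{D+2}\le3^{4(D+1)}. \tag{5.1}$$

**The target.** A stationary searchlight lies within $\delta$ of every segment that it ever occupies. It therefore occupies rows or columns of at most one copy. Suppose that some copy is occupied by only $k\le D/4$ searchlights.

For the $j$th time interval, form a set $B_j$ of nodes of that copy. Include $u$ if $C_u$ is occupied, and include $v$ and $v'$ if $R_v$ is occupied. Then $|B_j|\le2k$, so Lemma 5.2 gives nodes $w_0,\dots,w_m$.

During interval $j$, let the target move from the top of $C_{w_{j-1}}$ to the top of $C_{w_j}$. It uses only the sets $C_u^+$ and $R_v^+$ that represent the tree path between these nodes. By the two facts above, these sets are disjoint from all occupied segments. By the choice of $\delta$, no beam meets them. The target is never detected.

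Each copy thus needs at least $(D+1)/4$ searchlights of its own. The theorem now follows from (5.1). ∎

The case $N=2$ shows that the bound per agent in Theorem 4.5 also has the optimal order.

**Corollary 5.4.** *Some environments visible from two points need $\Omega(\log n)$ mobile searchlights, for arbitrarily large $n$. Some environments visible from $N$ points, with $n=O(N)$, need $\Omega(\sqrt N)$.*

*Proof.* With one copy, the argument above does not use that the searchlights are stationary. The environment has $O(t_D^2)$ vertices, which gives the first claim.

For the second, let $\Gamma$ be the $q\times q$ grid graph, perturbed so that no two edges are collinear. Thicken it, with $\delta$ less than the distance between any two disjoint edges. The $N=q^2$ grid vertices see the environment. Let $B_j$ consist of the endpoints of the edges occupied in interval $j$. With fewer than $q/4$ searchlights, $B_j\cup B_{j+1}$ misses some grid row and some grid column. Let $w_j$ be their common vertex. In interval $j$, the target safely follows the row of $w_{j-1}$ and then the column of $w_j$. ∎

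## 6. Conclusions

Among environments with at most $h$ holes that are visible from $N\ge2$ points, the worst-case number of stationary searchlights is $\Theta(N\log(2+h/N))$, when positions may be shared. The upper bound is attained at any $N$ points that see the environment, with polynomially many rotations.

We have not optimized the constants, and those in the upper bounds are large, so the bound of [10] remains better when there are few holes. Our plans tolerate arbitrary delays between operations, but they are computed from a map of the whole environment. It would be interesting to construct them from local sensing alone, in the spirit of [4]. Another open question is whether agents with one searchlight each can always clear an environment in which every point is seen by $C\log(2+h)$ of them, for some absolute constant $C$.
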